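# Local robust estimation of conditional Pareto-type tails with unknown higher order exponents: the trade-off between rate and number of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the tail index of a conditional Pareto-type distribution at a given covariate value when $n^\mu$ of the $n$ observations may have been replaced by arbitrary points. The tail index is assumed to have a known Hölder smoothness. The tail is assumed to have an expansion in any number of powers, whose exponents are unknown but lie in a known interval. For every $0\le\mu<1$ we find the minimax rate up to logarithmic factors, together with an explicit local estimator that attains it. The rate has three phases. In the middle one, the error exceeds by a power of $n$ what either sampling noise or contamination causes alone. In the first two phases the estimator can be tuned to be asymptotically normal and unbiased under contamination, at the cost of a logarithm in the rate and in the number of outliers.

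**AMS Subject Classifications:** 62G05, 62G20, 62G32, 62G35, 62C20.

**Keywords:** Pareto-type distribution, tail index, bias-correction, contamination, minimax rate, local estimation.

## 1 Introduction

The tail index measures how heavy the tail of a distribution is, and in a regression problem it may change with the covariate. Let $Y>0$ be observed together with a covariate $X\in\mathbb R^p$ of density $b$, and write $\bar F(y;x):=\mathbb P(Y>y\mid X=x)$. We consider Pareto-type models of the form

$$\bar F(y;x)=C(x)\,y^{-1/\gamma(x)}\{1+\delta(y;x)/\gamma(x)\},\qquad \delta(y;x)\to0\ \text{ as } y\to\infty. \tag{1}$$

An estimator of $\gamma(x)$ faces two sources of bias: the term $\delta$, and outliers among the few observations that describe the tail. This paper is about the cost of removing both at once.

Kernel estimators of $\gamma(x)$ were studied by Daouia *et al.* (2011) and Goegebeur *et al.* (2014). The work closest to ours is Dierckx *et al.* (2014). They assume that $|\delta(\cdot;x)|$ is regularly varying with index $\rho(x)/\gamma(x)<0$. Within a window of width $h_n$, they fit the extended Pareto distribution to the excesses over a threshold $u_n$ by minimizing a density power divergence with parameter $\alpha$. Their main result (Theorems 3 and 4) is a centred normal limit at rate $\sqrt{k_n}$, where $k_n:=nh_n^p\bar F(u_n;x)b(x)$, provided $\rho(x)$ is known or consistently estimated. It requires $\sqrt{k_n}\,\delta(u_n;x)=O(1)$ and $\sqrt{k_n}\,h_n\to0$. When $\delta$ is asymptotically a power, this forces

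$$\sqrt{k_n}=o\big(n^{1/(2+1/|\rho(x)|+p)}\big). \tag{2}$$

The sample in these theorems contains no outliers, and robustness is examined by simulation.

More is known without covariates. Optimal rates under a bound on $\delta$ are due to Hall and Welsh (1984); see also Drees (2001) and Carpentier and Kim (2015). Divergence-based estimators were developed by Kim and Lee (2008) and Mancer *et al.* (2025). Bhattacharya *et al.* (2017) retain the Hall–Welsh rate when only top order statistics are corrupted. Zhou (2026) removes finitely many bias terms whose exponents are multiples of one unknown $\rho$. That model has no outliers and is smaller than ours, and faster rates can be available in it.

We assume an expansion of the tail, locally uniform in the covariate, with unknown exponents in a known interval $[\beta,\beta']$. We also assume that $\gamma$ has a known smoothness $s$. Under these conditions we prove the following.

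- An explicit estimator is asymptotically normal and unbiased on a contaminated sample, with no estimate of $\rho(x)$ (Theorem 1 and Corollary 1). For $\beta=|\rho(x)|$ and $s\ge1$, its rate can exceed (2) by a power of $n$. The number of outliers it tolerates exceeds its rate by a further power of $n$.
- Its trade-off between rate and number of outliers is optimal up to logarithms, at every polynomial level of contamination (Theorem 2).
- In many problems the minimax error is the larger of the error without contamination and a function of the contaminated fraction (Chen *et al.*, 2018; Liu and Gao, 2019). Here this fails on an explicit interval of contamination levels.

Our assumptions are stronger than those of Dierckx *et al.* (2014) on the tail, but they require no continuity of $b$, $C$ or the higher order terms. Under their assumptions we show separately that robustness against $o(\sqrt{k_n})$ outliers costs no efficiency (Proposition 1).

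Several ingredients are borrowed. Ratios of moments of log-excesses go back to Hill (1975), and Beran *et al.* (2014) give a robust version. Beirlant and Goegebeur (2004) use local polynomials for tails. Our weight function adapts Carleman's extrapolation formulas (Aizenberg, 1993) and equilibrium problems with an external field (Saff and Totik, 1997). Exponents similar to (7) below occur in Brown and Grabovsky (2024). The lower bound uses Le Cam's two-point method and the mixture device of Chen *et al.* (2018).

Section 2 introduces the estimator and states the results. Section 3 evaluates the exponents in an example. All proofs are in the appendix.

## 2 Estimation procedure and asymptotic properties

Start from $n$ independent copies of $(X,Y)$, the *clean sample*. We observe a sample in which at most $m_n$ pairs have been replaced by arbitrary points of $\mathbb R^p\times(0,\infty)$. The replacement may be random and may depend on the whole clean sample. Estimators are computed from the observed pairs, denoted $(X_i,Y_i)$.

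Fix $x\in\mathbb R^p$, a ball $\mathcal V$ centred at $x$, and constants $0<\beta<\beta'<\infty$, $s>0$ and $D>2$.

**Condition $(\mathcal E)$.** *For $v\in\mathcal V$ and $y\ge1$,*

$$\bar F(y;v)=y^{-1/\gamma(v)}\Big\{C(v)+\int_{[\beta,\beta']}y^{-r/\gamma(v)}\,\nu_v(dr)+R(y;v)\Big\},$$

*where $\gamma(v),C(v)\in[1/D,D]$, $\nu_v$ is a signed measure of total variation at most $D$, and $|R(y;v)|\le Dy^{-\beta'/\gamma(v)}$.*

For any $\beta'$ and a suitable $D$, this covers the Burr, Fréchet and absolute Student families with $|\rho(v)|\ge\beta$ and parameters in compact sets.

**Assumption $(\mathcal S)$.** *On $\mathcal V$ we have $1/D\le b\le D$ and $|1/\gamma(v)-\Pi(v-x)|\le D\|v-x\|^s$, for a polynomial $\Pi$ of degree less than $s$ with coefficients bounded by $D$.*

**Assumption $(\mathcal K)$.** *The kernel $K$ is a bounded probability density vanishing outside the unit ball.*

Let $\mathcal P$ be the class of laws satisfying $(\mathcal E)$ and $(\mathcal S)$, with $D$ large enough for it to be nonempty. Write $\mathcal Lf(z):=\int_0^\infty f(t)e^{-zt}dt$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on fixed quantities.

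If $T$ is exponential with rate $\lambda$ and $\phi(0)=0$, then $\mathbb E\phi'(T)=\lambda\mathbb E\phi(T)$. We solve a local polynomial version of this equation. Fix a $C^\infty$ probability density $\chi$ supported in $[0,1]$. Take a bandwidth $h=h_n\to0$ and a parameter $\Lambda=\Lambda_n\to\infty$. Put $K_i:=K((X_i-x)/h)$, and let $Z_i$ be the vector of monomials of degree less than $s$ in $(X_i-x)/h$, with first entry 1. Define the pilot estimator and the rescaled responses by

$$\tilde\gamma:=\frac{\sum_iK_i\,\chi(\ln Y_i-\sqrt\Lambda)}{\sum_iK_i\,\chi'(\ln Y_i-\sqrt\Lambda)},\qquad T_i:=\frac{\ln Y_i}{\tilde\gamma}.$$

With $B_j:=\sum_iK_i^j\phi(T_i)Z_iZ_i^\top$ and $e_1$ the first unit vector, the estimator is

$$\hat\gamma_n(x):=\frac{\tilde\gamma}{e_1^\top B_1^{-1}\sum_iK_i\phi'(T_i)Z_i}. \tag{3}$$

Statistics are set to 1 when undefined.

It remains to choose $\phi$. The balance between rate and robustness is set by an angle

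$$a\in[a_*,\pi/2],\qquad a_*:=\frac{\pi(1+\beta)}{2(1+\beta')}.$$

Put

$$q:=2\beta'+1,\qquad a':=\frac{\pi(1+\beta)-a}{q}\in(0,a_*],\qquad t_0:=\sin a',\qquad t_1:=\sin a.$$

For $\Re w>0$ let $\tau:=\sqrt{1+w^2}$ and, with principal branches,

$$S(w):=\frac1\pi\Big\{q\arctan\frac{w\tan a'}{\tau}+\arctan\frac{w\tan a}{\tau}\Big\}, \tag{4}$$

$$V(w):=\frac1\pi\Big\{qt_0\arctan\frac{\cos a'}{w}+t_1\arctan\frac{\cos a}{w}\Big\}. \tag{5}$$

For $a=\pi/2$ the second arctangent in (4) is read as $\pi/2$. On $(0,\infty)$, $S$ increases from at most $1/2$ to $1+\beta$. Let $w_*$ solve $S(w_*)=1$, put $\kappa:=V(w_*)>0$, and define

$$\theta_1(a):=\Big(\frac{qt_0}{\kappa}+\frac ps\Big)^{-1},\qquad \theta_2(a):=\Big(\frac{qt_0+t_1}{2\kappa}+\frac ps\Big)^{-1},\qquad \mu_a:=1-\frac{\theta_1(a)}{\theta_2(a)}. \tag{6}$$

Up to logarithms, $n^{\theta_1(a)}$ will be the rate and $n^{\mu_a}$ the number of outliers tolerated.

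**Lemma 1.** *The functions $\theta_1$ and $\theta_2$ are continuous, $\theta_1$ is strictly increasing and $\theta_2$ is strictly decreasing. Hence $\mu_a$ is strictly decreasing. For all $a$ we have $2\kappa<qt_0-t_1$, that is, $\mu_a>\theta_1(a)$. Moreover*

$$\frac1{\theta_1(\pi/2)}=\pi\Big/\arccos\frac{\sin\{\pi/(2q)\}}{\sin\{\pi(2\beta+1)/(2q)\}}+\frac ps\ <\ 2+\frac1\beta+\frac ps. \tag{7}$$

The map $w\mapsto\tau$ sends the right half-plane conformally onto the right half-plane cut along $(0,1]$. Regard $W:=\tau S+V$ as a function of $\tau$, taking its limit from above on the cut. Set

$$\psi(\tau):=\frac{\Im\, e^{\Lambda W(\tau)}}{(1+\tau)^2}\,\mathbf 1\{0<\tau<1\},\qquad \phi(t):=c_\Lambda\int_0^1\chi(u)\,\psi\Big(\frac{t-u}{\Lambda}\Big)du,$$

where $c_\Lambda$ is chosen so that $\mathcal L\phi(1)=1$. Then $\phi$ is smooth and vanishes outside $[0,\Lambda+1]$. Let

$$A:=e^{(qt_0/2-\kappa)\Lambda},\qquad \sigma_\Lambda^2:=\int_0^\infty(\phi'-\phi)^2(t)\,e^{-t}dt.$$

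By Lemma 1, $A$ grows exponentially in $\Lambda$.

**Lemma 2.** *Fix $a\in[a_*,\pi/2]$. For large $\Lambda$ the constant $c_\Lambda$ is well defined, and as $\Lambda\to\infty$:*

*(i) $|\phi^{(j)}(t)|\lesssim\Lambda^{-1/2}\min\{e^{-\kappa\Lambda+(1+\beta')t},\ Ae^{t/2},\ Ae^{t_1\Lambda/2}\}$ for $j=0,1,2$;*

*(ii) $\mathcal L\phi(z)\to1$ uniformly over real $z$ with $|z-1|\le\Lambda^{-2}$;*

*(iii) $|\mathcal L\phi(z)|\lesssim\sqrt\Lambda\,e^{-\kappa\Lambda}$ for $z\ge(1+\beta)(1-\Lambda^{-2})$;*

*(iv) $\sigma_\Lambda\lesssim A$, and $\sigma_\Lambda\asymp A$ if $a>a_*$.*

Part (iii) is the bias-correction. It acts on all admissible exponents at once.

**Lemma 3.** *Assume $(\mathcal E)$, $(\mathcal S)$, $\Lambda\to\infty$ and $\Lambda^3h^{s\wedge1}\to0$. Put $T:=(\ln Y)/g$ and $\lambda:=g/\gamma(v)$, and let $\mathbb E_v$ denote expectation given $X=v$. Uniformly in $|g-\gamma(x)|\le\Lambda^{-3}$ and $\|v-x\|\le h$,*

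$$\mathbb E_v\phi(T)=C(v)+o(1),\qquad \mathbb E_v(\phi'-\lambda\phi)(T)=O(\sqrt\Lambda\,e^{-\kappa\Lambda}),$$

$$\mathbb E_v\phi^{(j)}(T)^2=O(A^2)\quad(j\le2),\qquad \mathbb E_v(\phi'-\phi)^2(T)=C(v)\sigma_\Lambda^2+o(A^2).$$

Define

$$N:=nh^p,\qquad r_n:=\sqrt N/A,\qquad M_n:=\sqrt N\,e^{-t_1\Lambda/2},\qquad \hat\sigma_n^2:=\hat\gamma_n^2(x)\,\sigma_\Lambda^2\,e_1^\top B_1^{-1}B_2B_1^{-1}e_1.$$

The conclusions of Theorem 1, Corollary 1 and Theorem 2(i) hold uniformly over $\mathcal P$ and over all replacements of at most $m_n$ pairs.

**Theorem 1.** *Assume $(\mathcal E)$, $(\mathcal S)$ and $(\mathcal K)$, and fix $a\in[a_*,\pi/2]$. If $\Lambda\to\infty$, $\Lambda^3h^{s\wedge1}\to0$, $r_n\to\infty$ and $m_n=o(r_nM_n)$, then*

$$\hat\gamma_n(x)-\gamma(x)=O_{\mathbb P}\Big(h^s+\sqrt\Lambda\,e^{-\kappa\Lambda}+\frac1{r_n}+\frac{m_n}{r_nM_n}\Big). \tag{8}$$

*If in addition $a>a_*$, $r_n(h^s+\sqrt\Lambda\,e^{-\kappa\Lambda})\to0$ and $(1+m_n)/M_n\to0$, then $r_n\hat\sigma_n$ is bounded away from zero and infinity in probability, and*

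$$\frac{\hat\gamma_n(x)-\gamma(x)}{\hat\sigma_n}\rightsquigarrow N(0,1). \tag{9}$$

**Corollary 1.** *Assume $(\mathcal E)$, $(\mathcal S)$ and $(\mathcal K)$, and fix $a\in(a_*,\pi/2]$. Take $h=n^{-\theta_1(a)/s}$ and define $\Lambda$ by $e^{qt_0\Lambda}=N\ln^2n$. If $m_n\le n^{\mu_a}/\ln n$, then (9) holds with $\hat\sigma_n=O_{\mathbb P}(n^{-\theta_1(a)}\ln n)$.*

By (7), the choice $a=\pi/2$ improves on (2) by a power of $n$ when $\beta=|\rho(x)|$ and $s\ge1$. The usual bounded influence argument for $k_n$ exceedances covers $o(\sqrt{k_n})$ outliers, which is fewer than the rate. Here $\mu_a>\theta_1(a)$.

We next show that this trade-off cannot be improved. For $0\le\mu<1$ define an angle $a(\mu)$ and an exponent $\theta^*(\mu)$ as follows.

| Range of $\mu$ | $a(\mu)$ | $\theta^*(\mu)$ |
|---|---|---|
| $\mu\le\mu_{\pi/2}$ | $\pi/2$ | $\theta_1(\pi/2)$ |
| $\mu_{\pi/2}<\mu<\mu_{a_*}$ | the solution $a$ of $\mu_a=\mu$ | $\theta_1(a)=(1-\mu)\theta_2(a)$ |
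| $\mu\ge\mu_{a_*}$ | $a_*$ | $(1-\mu)\theta_2(a_*)$ |

**Theorem 2.** *Let $0\le\mu<1$ and $m_n=\lfloor n^\mu\rfloor$.*

*(i) Under $(\mathcal E)$, $(\mathcal S)$ and $(\mathcal K)$, the estimator (3) with $a=a(\mu)$ and $h^s=e^{-\kappa\Lambda}=n^{-\theta^*(\mu)}$ satisfies*

$$\hat\gamma_n(x)-\gamma(x)=O_{\mathbb P}\big(n^{-\theta^*(\mu)}\sqrt{\ln n}\big).$$

*(ii) With the infimum over all estimators, and the supremum over $\mathcal P$ and all replacements of at most $m_n$ pairs,*

$$\liminf_{n\to\infty}\ \inf_{\hat\gamma}\ \sup\ \mathbb P\big(|\hat\gamma-\gamma(x)|\ge n^{-\theta^*(\mu)}/\ln^2n\big)\ge\frac12.$$

In the first phase the outliers do not affect the exponent. In the third, the error is $(m_n/n)^{\theta_2(a_*)}$ up to logarithms, so it is governed by the contaminated fraction alone. In the middle phase, Lemma 1 gives

$$\theta^*(\mu)<\min\{\theta_1(\pi/2),\ (1-\mu)\theta_2(a_*)\}. \tag{10}$$

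Thus the minimax error exceeds both outer expressions by a power of $n$. The proof of (ii) uses only independent outliers, so the same phenomenon occurs in Huber's mixture model. We do not determine the exact power of $\ln n$, and we do not treat adaptation to $\beta$, $\beta'$, $s$ or $\mu$.

Finally, we drop $(\mathcal E)$ and $(\mathcal S)$ and return to the setting of Dierckx *et al.* (2014). Let

$$\mathbb Z_nf:=\frac1{k_n}\sum_iK\Big(\frac{x-X_i}{h_n}\Big)f\Big(\ln\frac{Y_i}{u_n}\Big)\mathbf 1\{Y_i>u_n\}.$$

Given $\varepsilon_n\downarrow0$, put $\bar\gamma:=\mathbb Z_nf/\mathbb Z_nf'$ for $f(t)=te^{-\varepsilon_nt}$. Given also an estimator $\hat\rho$, put

$$\varphi_n(t):=e^{-\varepsilon_nt}\Big\{t+\frac{\bar\gamma(1-2\hat\rho)}{\hat\rho(1-\hat\rho)}\big(1-e^{\hat\rho t/\bar\gamma}\big)\Big\},\qquad \check\gamma_n(x):=\frac{\mathbb Z_n\varphi_n}{\mathbb Z_n\varphi_n'}.$$

**Proposition 1.** *Let the clean sample satisfy the hypotheses of Theorem 3 of Dierckx et al. (2014), with their smoothness assumption $(\mathcal M)$ holding on $[-z_0,0]\times[0,6]$ for some $z_0>|\rho(x)|/\gamma(x)$. Suppose that $\hat\rho\to\rho(x)$ in probability and $m_n=o(\varepsilon_n\sqrt{k_n})$. Then*

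$$\sqrt{k_n}\,\{\check\gamma_n(x)-\gamma(x)\}\rightsquigarrow N\Big(0,\ \|K\|_2^2\,\gamma^2(x)\frac{(1-\rho(x))^2}{\rho^2(x)}\Big).$$

This is the variance of their non-robust estimator with $\alpha=0$. Any given sequence $m_n=o(\sqrt{k_n})$ is covered by letting $\varepsilon_n$ decrease slowly enough.

## 3 Numerical illustration

Take $p=s=1$, $\beta=1/4$ and $\beta'=2$, so that $a_*=37.5^\circ$. Table 1 evaluates (6).

| $a$ | $90^\circ$ | $75^\circ$ | $60^\circ$ | $45^\circ$ | $37.5^\circ$ |
|---|---|---|---|---|---|
| Outlier exponent $\mu_a$ | 0.222 | 0.244 | 0.272 | 0.306 | 0.325 |
| Rate exponent $\theta^*(\mu_a)$ | 0.207 | 0.206 | 0.201 | 0.193 | 0.188 |
| Right-hand side of (10) | 0.207 | 0.207 | 0.203 | 0.193 | 0.188 |

Table 1: Exponents along the optimal trade-off curve.

For $\rho(x)=-1/4$ the exponent in (2), obtained without outliers, is $1/7\approx0.143$. The exponent $\theta^*(\mu)$ is larger for every $\mu\le0.48$. The gap in (10) is strict inside the middle phase but numerically small. These comparisons are asymptotic, and we make no claim about moderate sample sizes.

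## Appendix

### Proof of Lemma 1

For an angle $c\in(0,\pi/2)$ write $\omega_c:=\arctan(w\tan c/\tau)$ and $\zeta_c:=\arctan(\cos c/w)$. Then

$$d\omega_c=\frac{w\tau\,dc+\tau^{-1}\sin c\cos c\,dw}{w^2+\cos^2c},\qquad d\zeta_c=-\frac{w\sin c\,dc+\cos c\,dw}{w^2+\cos^2c},$$

and hence

$$\tau\,d\omega_c+\sin c\,d\zeta_c=w\,dc. \tag{11}$$

The root $w_*$ is continuous in $a$, and smooth on $(a_*,\pi/2)$. Along $a\mapsto w_*$ we have $q\,da'+da=0$ and $q\,d\omega_{a'}+d\omega_a=0$. By (11), $qt_0\,d\zeta_{a'}+t_1\,d\zeta_a=0$.

The ratio $\varrho:=t_1/t_0$ increases strictly with $a$, and $\pi\kappa/t_0=q\zeta_{a'}+\varrho\zeta_a$. Therefore

$$d\frac{\pi\kappa}{t_0}=\zeta_a\,d\varrho,\qquad d\frac{\pi\kappa}{qt_0+t_1}=\frac{q(\zeta_a-\zeta_{a'})}{(q+\varrho)^2}\,d\varrho.$$

Since $0<\zeta_a<\zeta_{a'}$ on $(a_*,\pi/2)$, the monotonicity statements follow.

Now let $a=\pi/2$. Then $a'=\pi(2\beta+1)/(2q)$, $\omega_{a'}=\pi/(2q)$ and $\pi\kappa=qt_0\zeta_{a'}$. The identity $\cos\zeta_c=\sin\omega_c/\sin c$ gives the equality in (7). The function $\sin u/\sin\{(2\beta+1)u\}$ increases strictly on $(0,\pi/(4\beta+2)]$, because $u\cot u$ decreases. Comparing $u=\pi/(2q)$ with the right endpoint gives the inequality in (7).

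Finally, by strict convexity of the arcsine,

$$qt_0-2\kappa=\frac{2q}\pi\,t_0\arcsin\frac{\sin\{\pi/(2q)\}}{t_0}>1=t_1.$$

As $\mu_a/\theta_1(a)=(qt_0-t_1)/(2\kappa)$, this proves $\mu_a>\theta_1(a)$ at $a=\pi/2$. Monotonicity extends it to all $a$. ∎

### Proof of Lemma 2

*Properties of $S$, $V$ and $W$.* If $w$ lies in the open first quadrant, so does $w/\tau$, since $0<\arg\tau<\arg w$. The arctangent preserves that quadrant, and its real part lies in $(0,\pi/2)$ on the right half-plane. Hence $S$ and $V$ are analytic for $\Re w>0$, real on $(0,\infty)$, and have bounded nonnegative real parts. Also $\Im S>0$ in the first quadrant.

At a boundary point $iy$, the real part of the arctangent is $0$ if $|y|<1$ and $\pi/2$ if $|y|>1$. This gives the following boundary values at $w=i\eta$.

| Set | Range of $\lvert\eta\rvert$ | $\tau$ | $S$ | $\Re V$ |
|---|---|---|---|---|
| $L_1$ | $(1,\infty)$ | imaginary | real, in $[1+\beta,1+\beta']$ | $0$ |
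| $L_2$ | $(\cos a',1)$ | in $(0,t_0)$ | $\Re S=1+\beta'$ | $0$ |
| $L_3$ | $(\cos a,\cos a')$ | in $(t_0,t_1)$ | $\Re S=1/2$ | $qt_0/2$ |
| $L_4$ | $(0,\cos a)$ | in $(t_1,1)$ | $\Re S=0$ | $(qt_0+t_1)/2$ |

Table 2: Boundary values. The set $L_3$ is empty if $a=a_*$, and $L_4$ is empty if $a=\pi/2$.

The function $S$ is bounded apart from at most logarithmic singularities at $\tau=t_0$ and $\tau=t_1$. By (11) with fixed angles, $dW/d\tau=S$. Thus $W$ extends continuously to the closed first quadrant of the $\tau$-plane. By Table 2, $\Re W=0$ on the imaginary axis, and

$$\Re W(\tau)=\min\Big\{(1+\beta')\tau,\ \frac{qt_0+\tau}2,\ \frac{qt_0+t_1}2\Big\},\qquad 0<\tau<1. \tag{12}$$

As $\tau\to\infty$ we have $w/\tau=1+O(|\tau|^{-2})$ and $V=O(1/|\tau|)$, so

$$W(\tau)=(1+\beta)\tau+O(1/|\tau|). \tag{13}$$

*Parts (i)–(iii).* For real $z$ let $F_z(\tau):=e^{\Lambda(W(\tau)-z\tau)}(1+\tau)^{-2}$, which is real on $(1,\infty)$. Apply Cauchy's theorem on $\{0<\Re\tau<\xi,\ \Im\tau>0\}$ with $\xi>1$, and take imaginary parts:

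$$I(z):=\int_0^1\psi(\tau)e^{-\Lambda z\tau}d\tau=\Re\int_0^\infty F_z(i\eta)\,d\eta-\Re\int_0^\infty F_z(\xi+i\eta)\,d\eta.$$

The first term is at most $\pi/2$ in absolute value.

If $z\ge(1+\beta)(1-\Lambda^{-2})$, choose $\xi=\Lambda$. By (13), $|F_z|\lesssim|1+\tau|^{-2}$ on that line. Hence $I(z)=O(1)$.

If $|z-1|\le\Lambda^{-2}$, choose $\xi=\tau_*:=\sqrt{1+w_*^2}$. At this point

$$W(\tau_*)-\tau_*=\kappa,\qquad W'(\tau_*)=1,\qquad W''(\tau_*)>0.$$

Moreover $\Re W(\tau_*+i\eta)$ decreases strictly in $\eta>0$, since its derivative is $-\Im S$. The factor $e^{\Lambda(1-z)\tau}$ has modulus $1+o(1)$ on the line and tends to 1 on bounded parts of it. Laplace's method therefore gives, uniformly in such $z$,

$$I(z)\sim-\frac{e^{\kappa\Lambda}}{(1+\tau_*)^2}\sqrt{\frac{\pi}{2\Lambda W''(\tau_*)}}.$$

Since $\mathcal L\phi(z)=c_\Lambda\Lambda\,\mathcal L\chi(z)\,I(z)$, we obtain $|c_\Lambda|\asymp\Lambda^{-1/2}e^{-\kappa\Lambda}$, together with (ii) and (iii). For (i), put the derivatives on $\chi$ and use (12), whose right-hand side is nondecreasing.

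*Part (iv).* The upper bound follows from (i). If $a>a_*$, then $t_0<t_1$. On $(t_0,t_1)$ the function $W$ is analytic, and $W'=S$ is nonconstant with $\Im S>0$. Fix a nondegenerate compact interval $J\subset(t_0,t_1)$. By Taylor expansion, uniformly on $J$,

$$(\phi'-\phi)(\Lambda\tau)=c_\Lambda\Im\big[e^{\Lambda W(\tau)}\{G(\tau)+o(1)\}\big],\qquad G:=\frac{(S-1)\,\mathcal L\chi(S)}{(1+\tau)^2}.$$

Here $|e^{\Lambda W(\tau)}|^2e^{-\Lambda\tau}=e^{qt_0\Lambda}$, and the phase $\Im W$ has a positive derivative. By the Riemann–Lebesgue lemma,

$$\sigma_\Lambda^2\ge c_\Lambda^2\,\Lambda\,e^{qt_0\Lambda}\Big\{\frac12\int_J|G|^2+o(1)\Big\}.$$

The integral is positive because the zeros of $\mathcal L\chi$ are isolated. Hence $\sigma_\Lambda^2\gtrsim A^2$. ∎

### Proof of Lemma 3

By $(\mathcal S)$, $|\gamma(v)-\gamma(x)|\lesssim h^{s\wedge1}$, so $|\lambda-1|\le\Lambda^{-2}$ eventually. In particular $e^{-\lambda t}\sim e^{-t}$ uniformly on $[0,\Lambda+1]$.

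For smooth $f$ vanishing outside that interval, $\mathbb E_vf(T)=\int f'(t)\bar F(e^{gt};v)\,dt$. Condition $(\mathcal E)$ then gives

$$\mathbb E_vf(T)=C(v)\lambda\,\mathcal Lf(\lambda)+\int\lambda(1+r)\,\mathcal Lf(\lambda(1+r))\,\nu_v(dr)+O\Big(\int|f'(t)|e^{-(1+\beta')t}dt\Big). \tag{14}$$

Take $f=\phi$, and then $f=\phi'-\lambda\phi$, for which $\mathcal Lf(z)=(z-\lambda)\mathcal L\phi(z)$. In both cases the last two terms of (14) are $O(\sqrt\Lambda\,e^{-\kappa\Lambda})$ by Lemma 2(iii) and (i). The first term is $C(v)+o(1)$ in the first case and zero in the second.

Next, $\phi^{(j)}(t)^2\lesssim A^2e^t/\Lambda$ and $\mathbb E_v[e^T\mathbf 1\{0<T\le\Lambda+1\}]\lesssim\Lambda$. This gives the third statement.

For $f=(\phi'-\phi)^2$ we have $|f'(t)|\lesssim A^2e^t/\Lambda$. The last two terms of (14) are then $O(\int|f'|e^{-(1+\beta)t}dt)=O(A^2/\Lambda)$. The first is $C(v)\sigma_\Lambda^2(1+o(1))$. ∎

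### Proof of Theorem 1

The argument applies along any sequence of laws in $\mathcal P$ and of replacements, which gives the uniformity.

*The pilot.* For $j=0,1$, Condition $(\mathcal E)$ and integration by parts give

$$\mathbb E_v\chi^{(j)}(\ln Y-\sqrt\Lambda)=C(v)e^{-\sqrt\Lambda/\gamma(v)}\big\{\gamma(v)^{-j-1}\mathcal L\chi(1/\gamma(v))+O(e^{-\beta\sqrt\Lambda/D})\big\}.$$

On the clean sample, the two sums defining $\tilde\gamma$ therefore have expectations $\gtrsim Ne^{-D\sqrt\Lambda}$. The ratio of these expectations is $\gamma(x)+o(\Lambda^{-3})$. The observed sums differ from them by $O_{\mathbb P}(\sqrt N+m_n)$. This is $o_{\mathbb P}(N/A)$, because $r_n\to\infty$ and $r_nM_n\le N/A$. Since $A$ grows exponentially, $\tilde\gamma$ lies in

$$\mathcal G:=[\gamma(x)-\Lambda^{-3},\ \gamma(x)+\Lambda^{-3}]$$

with probability tending to 1.

*Removing the pilot.* Let $f$ be bounded and vanish outside the unit ball, and let $j\in\{0,1\}$. Let $\Xi(g)$ be the clean sum $\sum_if((X_i-x)/h)\,\phi^{(j)}((\ln Y_i)/g)$ minus its expectation. By Lemma 3 and the support of $\phi$,

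$$\mathbb E\,\Xi(g)^2\lesssim NA^2,\qquad \mathbb E\,\Xi'(g)^2\lesssim\Lambda^2NA^2,\qquad g\in\mathcal G.$$

As $\sqrt NA=N/r_n$, it follows that

$$\Xi(\gamma(x))=O_{\mathbb P}(N/r_n),\qquad \mathbb E\sup_{g\in\mathcal G}|\Xi(g)-\Xi(\gamma(x))|\le\int_{\mathcal G}\mathbb E|\Xi'(g)|\,dg\lesssim\frac{N}{\Lambda^2r_n}. \tag{15}$$

*Removing the outliers.* By Lemma 2(i), the replacements change each such sum, for every $g$, by at most a constant times

$$m_nAe^{t_1\Lambda/2}=\frac{Nm_n}{r_nM_n}. \tag{16}$$

*Linearization.* The polynomial $\Pi(X_i-x)$ is a linear form in $Z_i$ with first coefficient $1/\gamma(x)$. Hence

$$\frac{\tilde\gamma}{\hat\gamma_n(x)}-\frac{\tilde\gamma}{\gamma(x)}=e_1^\top B_1^{-1}U,\qquad U:=\sum_iK_iZ_i\{\phi'(T_i)-\tilde\gamma\,\Pi(X_i-x)\phi(T_i)\}. \tag{17}$$

Let $Z(z)$ be the vector of monomials in $z$, and put

$$\Gamma_j:=\int K^j(z)Z(z)Z(z)^\top(bC)(x+hz)\,dz,\qquad j=1,2.$$

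The eigenvalues of $\Gamma_j$ lie between positive constants. Let $\bar U$ be the centred clean version of $U$, with $\gamma(x)$ in place of $\tilde\gamma$. Lemma 3, $(\mathcal S)$, (15) and (16) give $B_j/N=\Gamma_j+o_{\mathbb P}(1)$ and

$$\frac UN=\frac{\bar U}N+O_{\mathbb P}\Big(\frac1{\Lambda^2r_n}+h^s+\sqrt\Lambda\,e^{-\kappa\Lambda}+\frac{m_n}{r_nM_n}\Big). \tag{18}$$

Since $\bar U/N=O_{\mathbb P}(1/r_n)$, (17) yields (8).

*Asymptotic normality.* Under the additional conditions, the remainder in (18) is $o_{\mathbb P}(1/r_n)$. Thus

$$\hat\gamma_n(x)-\gamma(x)=-\gamma(x)\,e_1^\top\Gamma_1^{-1}\bar U/N+o_{\mathbb P}(1/r_n).$$

On the window, $\gamma(x)\Pi(X_i-x)=1+o(1)$. Lemmas 3 and 2(iv) then give $\mathrm{Var}\,\bar U=N\sigma_\Lambda^2(\Gamma_2+o(1))$, which is of order $NA^2$. The summands of $\bar U$ are independent and bounded by $O(\sqrt NA/M_n)=o(\sqrt NA)$, so Lindeberg's theorem applies. Finally,

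$$\hat\sigma_n^2=\gamma^2(x)\,\frac{\sigma_\Lambda^2}{N}\,e_1^\top\Gamma_1^{-1}\Gamma_2\Gamma_1^{-1}e_1\,(1+o_{\mathbb P}(1)).$$

This is of order $r_n^{-2}$ and is equivalent to the variance of the leading term, which proves (9). ∎

### Proof of Corollary 1

By (6), $N=n^{qt_0\theta_1(a)/\kappa}$. Hence

$$r_n=\frac{e^{\kappa\Lambda}}{\ln n}=n^{\theta_1(a)}(\ln n)^{2\kappa/(qt_0)-1},\qquad M_n=n^{\mu_a}(\ln n)^{-t_1/(qt_0)}.$$

By Lemma 1, both $2\kappa/(qt_0)$ and $t_1/(qt_0)$ lie in $(0,1)$. Since $\Lambda\asymp\ln n$, all conditions of Theorem 1 hold. ∎

### Proof of Theorem 2

Take $a$, $h$ and $\Lambda$ as in (i), and abbreviate $\theta^*=\theta^*(\mu)$ and $\theta_j=\theta_j(a)$. Then

$$h^pe^{-qt_0\Lambda}=n^{-\theta^*/\theta_1},\qquad h^pe^{-(qt_0+t_1)\Lambda/2}=n^{-\theta^*/\theta_2}. \tag{19}$$

In every phase $\theta^*=\min\{\theta_1,(1-\mu)\theta_2\}$. Moreover $\theta^*=\theta_1$ if $a>a_*$, and $\theta^*=(1-\mu)\theta_2$ if $a<\pi/2$.

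By (19), both $1/r_n$ and $m_n/(r_nM_n)$ are at most $n^{-\theta^*}$. So (i) follows from (8). We now prove (ii).

*A decomposition.* Put $\epsilon:=2/\ln^2n$ and $\Delta:=\epsilon n^{-\theta^*}$. For $0<u\le\Delta$ let $w_u$ solve $S(w_u)=1-u$. Then $0<w_*-w_u\lesssim u$, and $c_u:=e^{\Lambda(\kappa-V(w_u))}\to1$ uniformly in $u$. Define

$$\Psi(w):=\frac{(w_*-w_u)\,e^{\Lambda(\kappa-V(w))}}{(w-w_*)(w-w_u)}.$$

For $t\ge0$, the function $e^{-tS-\Lambda V}$ is bounded and analytic on the right half-plane. The residue theorem gives

$$c_ue^{-(1-u)t}-e^{-t}=\sum_{l=1}^4J_l(t),\qquad J_l(t):=\frac1{2\pi}\int_{L_l}\Psi(i\eta)\,e^{-tS(i\eta)}d\eta. \tag{20}$$

Each $J_l$ is real, by symmetry. We may differentiate under the integral because $|S(i\eta)|/(1+\eta^2)$ is integrable. By Table 2, $J_1$ is a mixture of the functions $e^{-(1+r)t}$, $r\in[\beta,\beta']$, with total variation $O(\epsilon)$. Also

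$$\begin{aligned}|J_2|+|J_2'|&\lesssim\epsilon\,e^{-(1+\beta')t},\\ |J_3|+|J_3'|&\lesssim\epsilon\,e^{-qt_0\Lambda/2}e^{-t/2},\\ |J_4|+|J_4'|&\lesssim\epsilon\,e^{-(qt_0+t_1)\Lambda/2}.\end{aligned} \tag{21}$$

For $u=0$ put $c_0=1$ and $J_l=0$. The model will absorb $J_1$ and $J_2$, sampling noise will hide $J_3$, and the outliers will hide $J_4$.

*Two laws.* Give $X$ any fixed density allowed by $(\mathcal S)$. Let $\varpi$ be smooth with values in $[0,1]$, equal to 1 near the origin and zero outside the unit ball. Put $u=u(v):=\Delta\,\varpi((v-x)/h)$. For $t\ge0$ define

$$\mathbb P_0(\ln Y>t\mid X=v):=\tfrac12e^{-t},$$

$$\mathbb P_1(\ln Y>t\mid X=v):=\tfrac12\{c_ue^{-(1-u)t}-J_1-J_2\}=\tfrac12\{e^{-t}+J_3+J_4\},$$

and place the remaining mass at $Y=1$. For large $n$, the first expression for $\mathbb P_1$ has a density between 0 and $e^{-3t/4}$ and total mass $1/2+o(1)$. So $\mathbb P_1$ is a probability law.

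Under $\mathbb P_1$, $1/\gamma(v)=1-u(v)$ and $C(v)=c_u/2$. The exponents of $J_1$ up to $(1-u)(1+\beta')$ define $\nu_v$. The other exponents and $J_2$ go into $R$. Both contributions have size $O(\epsilon)$, so $(\mathcal E)$ holds. Assumption $(\mathcal S)$ holds with a constant polynomial because $\Delta=o(h^s)$. Thus $\mathbb P_0,\mathbb P_1\in\mathcal P$, and their values of $\gamma(x)$ differ by more than $\Delta$.

*An intermediate law.* Let $f_0,f_1$ be the densities of $(X,\ln Y)$ with respect to the product of the law of $X$ and the sum of Lebesgue measure and a unit mass at 0. Write $f_1-f_0=g_3+g_4$, where $g_4$ is the contribution of $J_4$ on $\{0\le t\le4\ln n\}$, atom included. By (21),

$$\int\frac{g_3^2}{f_0}\lesssim\epsilon^2\ln n\;h^pe^{-qt_0\Lambda}\,\mathbf 1\{a>a_*\}+n^{-2},$$

$$\int|g_4|\lesssim\epsilon\ln n\;h^pe^{-(qt_0+t_1)\Lambda/2}\,\mathbf 1\{a<\pi/2\}.$$

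The term $n^{-2}$ accounts for $t>4\ln n$. By (19), the two integrals are $o(1/n)$ and $o(m_n/n)$ respectively.

Let $\bar f:=(f_0+g_3)_+$ and $f_2:=\bar f/\int\bar f$. Then $|\bar f-f_1|\le|g_4|$ and $|\bar f-f_0|\le|g_3|$. Hence $\int\bar f\to1$ and

$$\iota:=\tfrac12\int|f_2-f_1|=o(m_n/n),\qquad \int\frac{(f_2-f_0)^2}{f_0}=\frac{\mathrm{Var}_{\mathbb P_0}(\bar f/f_0)}{(\int\bar f)^2}=o(1/n).$$

*Contamination.* Consider the densities

$$\tilde f_0:=\frac{f_0+(f_1-f_2)_+}{1+\iota},\qquad \tilde f_1:=\frac{f_1+(f_2-f_1)_+}{1+\iota}=\frac{f_2+(f_1-f_2)_+}{1+\iota}.$$

We have $\int(\tilde f_1-\tilde f_0)^2/\tilde f_0\le\int(f_2-f_0)^2/f_0=o(1/n)$. So the total variation distance between their $n$-fold products tends to zero.

A sample from $\tilde f_j$ arises from a clean $\mathbb P_j$-sample by replacing each pair independently with probability $\iota/(1+\iota)$. By Markov's inequality, more than $m_n$ replacements are needed with probability $o(1)$. On that event, leave the sample unchanged. We obtain two admissible laws for the observed sample, at total variation distance $o(1)$. Under one of them, any estimator errs by at least $\Delta/2$ with probability at least $1/2-o(1)$. ∎

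### Proof of Proposition 1

Write $\gamma=\gamma(x)$, $\rho=\rho(x)$ and $E_zf:=z\mathcal Lf(z)$. We use Corollary 1 of Dierckx *et al.* (2014), which states the following for the clean sample. For $f(t)=t^je^{-zt}$, $j=0,1$, the processes $\sqrt{k_n}(\mathbb Z_nf-E_{1/\gamma}f)$, indexed by $z$, converge jointly in $\mathcal C[0,z_0]$ to a Gaussian process. Its mean is a fixed multiple of $E_{(1-\rho)/\gamma}f-E_{1/\gamma}f$, and its covariance is $\|K\|_2^2E_{1/\gamma}(f_1f_2)$.

For a function $f$ bounded by $O_{\mathbb P}(1/\varepsilon_n)$, the replacements change $\mathbb Z_nf$ by $O_{\mathbb P}(m_n/(\varepsilon_nk_n))=o_{\mathbb P}(k_n^{-1/2})$. Hence $\bar\gamma\to\gamma$ in probability, and the replacements can be ignored in $\mathbb Z_n\varphi_n$ and $\mathbb Z_n\varphi_n'$.

The function $\varphi_n$ is a linear combination of three functions $t^je^{-zt}$. Its coefficients and exponents converge in probability to those of a function $\varphi$ with

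$$\mathcal L\varphi(z)=c\,\frac{z-(1-\rho)/\gamma}{z^2(z-\rho/\gamma)},\qquad c:=\frac{\rho}{1-\rho}.$$

Since $\varphi_n(0)=0$, we have $E_{1/\gamma}(\varphi_n'-\varphi_n/\gamma)=0$ exactly. By the process convergence and Slutsky's lemma, $\sqrt{k_n}\,\mathbb Z_n(\varphi_n'-\varphi_n/\gamma)$ converges to the Gaussian limit associated with $f=\varphi'-\varphi/\gamma$.

That limit has mean zero, because $\mathcal Lf(z)=(z-1/\gamma)\mathcal L\varphi(z)$ vanishes at $1/\gamma$ and at $(1-\rho)/\gamma$. On the line $\Re z=1/(2\gamma)$ we have $|\mathcal Lf(z)|=|c/z|$, so Plancherel's identity gives $E_{1/\gamma}f^2=c^2$. Finally, $\mathbb Z_n\varphi_n'\to E_{1/\gamma}\varphi'=c^2$ in probability, and

$$\check\gamma_n(x)-\gamma=-\gamma\,\frac{\mathbb Z_n(\varphi_n'-\varphi_n/\gamma)}{\mathbb Z_n\varphi_n'}.$$

The limiting variance is therefore $\|K\|_2^2\gamma^2/c^2$. ∎

## References

[1] Aizenberg, L., 1993. *Carleman's Formulas in Complex Analysis*. Kluwer.

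[2] Beirlant, J., Goegebeur, Y., 2004. Local polynomial maximum likelihood estimation for Pareto-type distributions. Journal of Multivariate Analysis, 89, 97–118.

[3] Beran, J., Schell, D., Stehlík, M., 2014. The harmonic moment tail index estimator: asymptotic distribution and robustness. Annals of the Institute of Statistical Mathematics, 66, 193–220.

[4] Bhattacharya, S., Kallitsis, M., Stoev, S., 2017. Trimming the Hill estimator: robustness, optimality and adaptivity. arXiv:1705.03088.

[5] Brown, H.J., Grabovsky, Y., 2024. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

[6] Carpentier, A., Kim, A.K.H., 2015. Adaptive and minimax optimal estimation of the tail coefficient. Statistica Sinica, 25, 1133–1144.

[7] Chen, M., Gao, C., Ren, Z., 2018. Robust covariance and scatter matrix estimation under Huber's contamination model. Annals of Statistics, 46, 1932–1960.

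[8] Daouia, A., Gardes, L., Girard, S., Lekina, A., 2011. Kernel estimators of extreme level curves. Test, 20, 311–333.

[9] Dierckx, G., Goegebeur, Y., Guillou, A., 2014. Local robust and asymptotically unbiased estimation of conditional Pareto-type tails. Test, 23, 330–355. Results are numbered as in the preprint version.

[10] Drees, H., 2001. Minimax risk bounds in extreme value theory. Annals of Statistics, 29, 266–294.

[11] Goegebeur, Y., Guillou, A., Schorgen, A., 2014. Nonparametric regression estimation of conditional tails: the random covariate case. Statistics, 48, 732–755.

[12] Hall, P., Welsh, A.H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. Annals of Statistics, 12, 1079–1084.

[13] Hill, B.M., 1975. A simple general approach to inference about the tail of a distribution. Annals of Statistics, 3, 1163–1174.

[14] Kim, M., Lee, S., 2008. Estimation of a tail index based on minimum density power divergence. Journal of Multivariate Analysis, 99, 2453–2471.

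[15] Liu, H., Gao, C., 2019. Density estimation with contamination: minimax rates and theory of adaptation. Electronic Journal of Statistics, 13, 3613–3653.

[16] Mancer, S., Necir, A., Meraghni, D., 2025. Robust and smooth estimation of the extreme tail index via weighted minimum density power divergence. arXiv:2507.15744.

[17] Saff, E.B., Totik, V., 1997. *Logarithmic Potentials with External Fields*. Springer.

[18] Zhou, Z., 2026. Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
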